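\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\dd}{\,{\mathrm d}}
\newcommand{\C}{\mathcal C}
\newcommand{\ident}{\mathbf 1}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Proposition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{defn}[teo]{Definition}
\numberwithin{equation}{section}

\title{Sharp bounds for the cost of a harsher disturbance\\ in a model for the timing of life history events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a model of Bertacchi, Zucca and Ambrosini, individuals compete to arrive early, and a single disturbance strikes at a random time and spares a fraction $p$ of those present. For the competition function $\exp(-au)$, those authors proved that lowering $p$ raises the fitness at the evolutionarily stable strategy (ESS) and, if $a\le 2\log 2$, lowers the average fitness of a population which does not adapt. We study how far these two conclusions extend.

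For every smooth positive competition function with negative derivative, the ESS fitness at survival probability $r$ is at least $1/(2-r)$ times the ESS fitness under any milder disturbance. This constant is optimal for every $r$. Thus a harsher disturbance can cost an adapted population almost half of its fitness, but not more. There is no cost if the competition function is convex. There is always a cost if it is strictly concave and the original ESS has no massive arrival.

For the exponential function, the constant $2\log 2$ is optimal for arbitrary strategies. For a population which keeps its former ESS, a small increase in severity is harmful at every $p\in(0,1)$ if and only if $a\le 2.5569\ldots$, the root of $a/2=1+e^{-a/2}$. If $a\ge 8/(1-p^2)$, every increase in severity is beneficial. Finally, we give a competition function for which both conclusions are reversed at once.
\end{abstract}

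\section{Introduction}

A migratory bird which reaches the breeding grounds early meets few competitors, but may be killed by a late spell of cold weather. When such spells become more severe, the population is affected on two time scales. At first the arrival dates stay the same: more early individuals die, and those who come later find less competition. Afterwards selection moves the arrival dates to a new equilibrium. On neither time scale is the sign of the change in fitness obvious.

Iwasa and Levin \cite{IL} computed the evolutionarily stable strategy (ESS) when the disturbance kills everyone present. Bertacchi, Zucca and Ambrosini \cite{BZA} treated a \emph{soft} disturbance, which spares a fraction $p$. In their model an individual who finds a fraction $u$ of the population already on the site earns $\exp(-au)$ if it survives. They reached two conclusions about a decrease of $p$.
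\begin{itemize}
\item[(A)] After adaptation the fitness is higher than it was originally \cite[Remark 5.3]{BZA}.
\item[(B)] Before adaptation the average fitness is lower, provided $a\le 2\log 2$ \cite[Proposition 3.9]{BZA}.
\end{itemize}
The exponential form turns the equilibrium condition into a separable differential equation, and (A) is read off from its solution. Since the shape of competition is seldom known, one would like to know whether (A) depends on this choice, and how badly it can fail. As for (B), what happens when $a>2\log 2$ is not settled in \cite{BZA}. We address both questions with lower bounds and with examples which show that they are optimal. To our knowledge neither (A) nor (B) had been extended, or shown to fail, before.

Several ideas that we use have a history. Competition for territories as a cause of early arrival was modelled by Kokko \cite{Kokko}, and its interplay with seasonal shifts due to climate change is studied in \cite{DK,JJ}. That additional mortality can benefit a population is known in population dynamics as the \emph{hydra effect} \cite{Abrams}. Large timing games whose payoffs depend on time and rank are analysed in \cite{ASP}; here the payoff also depends on how many predecessors have been killed. Our main tool identifies the ESS fitness with the max--min value of a zero-sum game. The solution of games of timing through positive integral operators is classical \cite{Karlin}. When $p=0$ our integral equation is a renewal equation, and that case of Theorem~\ref{th:absolute} is an inequality of Erickson \cite{Erickson}.

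The paper is organized as follows. Section~\ref{sec:model} describes the model with a general competition function and states the max--min formula. Section~\ref{sec:main} contains the optimal lower bounds for an adapted population (Theorems~\ref{th:main} and~\ref{th:absolute}). The extremal examples, which describe a limited number of territories, are in Section~\ref{sec:terr}. Section~\ref{sec:sudden} deals with a population which has not yet adapted (Theorem~\ref{th:sudden} and Proposition~\ref{pro:signs}). The results are discussed in Section~\ref{sec:discuss} and proved in Section~\ref{sec:proofs}.

\section{The model}\label{sec:model}

A \emph{strategy} is a probability measure $\mu$ on $[0,+\infty)$, the law of the arrival date, with cumulative distribution function $F_\mu$. One disturbance strikes at a random date. Its density $f$, supported in a bounded interval $[0,\overline t_f]$, is arbitrary and fixed throughout. Individuals who are present survive with probability $p\in[0,1)$, and we write $q:=1-p$.

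\begin{defn}
A \emph{competition function} is a function $g\in C^2([0,1])$ such that $g(0)=1$, $g>0$ and $g'<0$. We denote by $\C$ the set of competition functions.
\end{defn}

An individual who survives earns $g(u)$, where $u$ is the fraction of the population which is present and alive when it arrives. The expected fitness of the date $y$ and the average fitness of the population are therefore
\[
\begin{split}
\phi_{\mu,p}(y)&:=\int_0^y g\big(F_\mu(y)-qF_\mu(x)\big)f(x)\dd x+p\,g(F_\mu(y))\int_y^{+\infty}f(x)\dd x,\\
\bar\lambda_\mu(p)&:=\int\phi_{\mu,p}(y)\,\mu(\mathrm dy).
\end{split}
\]
The model of \cite{BZA} is the case $g(u)=e^{-au}$. As in that paper, $\mu$ is called an \emph{ESS} if $\phi_{\mu,p}$ attains its supremum over $[0,+\infty)$ at every point of $\mathrm{supp}(\mu)$.

It is convenient to measure time by the fraction of the population which has arrived. If an individual arrives at rank $u$ and the disturbance strikes at rank $v$, the fitness is
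\[
K_p(u,v):=\begin{cases} g(u-qv)&\text{if }0\le v\le u\le1,\\ p\,g(u)&\text{if }0\le u<v\le1.\end{cases}
\]
Note that $K_p(u,v)\ge pg(u)$ and $K_p(u,0)=g(u)$. For a probability measure $G$ on $[0,1]$ we write $G(u):=G([0,u])$ and $K_pG(u):=\int K_p(u,v)\,G(\mathrm dv)$.

\begin{pro}\label{pro:maxmin}
For every $g\in\C$ and $p\in[0,1)$ there is a unique ESS $\mu_p$. Its fitness $\lambda(p)=\lambda_g(p):=\bar\lambda_{\mu_p}(p)$ does not depend on $f$, and
\begin{equation}\label{eq:maxmin}
\lambda(p)=\max_G\ \inf_{u\in[0,1]}K_pG(u),
\end{equation}
where $G$ ranges over the probability measures on $[0,1]$. The only maximizer is the law $H_p$ of $F_{\mu_p}(X)$, where $X$ has density $f$. The fraction $\gamma=\gamma(p):=\mu_p(\{0\})$ is positive if and only if $\lambda(p)<p$.
\end{pro}

When $\gamma>0$ we say that there is a \emph{massive arrival}. The proof also gives $g(1)<\lambda(p)\le g(p)$. In particular there is no massive arrival if $p\le g(1)$.

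\section{Main result}\label{sec:main}

Suppose that the survival probability drops from $p$ to $r$ and that the population adapts, so that its fitness moves from $\lambda(p)$ to $\lambda(r)$.

\begin{teo}\label{th:main}
Let $0\le r<p<1$ and $g\in\C$.
\begin{enumerate}
\item We have
\[
\lambda(r)\ \ge\ \frac{\lambda(p)}{1+p-r}\ >\ \frac{\lambda(p)}{2-r}.
\]
\item For every $r\in[0,1)$ the last constant is optimal:
\[
\inf_{g\in\C}\ \inf_{p\in(r,1)}\frac{\lambda_g(r)}{\lambda_g(p)}=\frac1{2-r}.
\]
\item If $g$ is convex then $\lambda(r)\ge\lambda(p)$, with strict inequality if $g$ is strictly convex.
\item If $g$ is strictly concave and $\gamma(p)=0$ then $\lambda(r)<\lambda(p)$.
\end{enumerate}
\end{teo}

Thus conclusion (A) follows from the convexity of the exponential alone, and it fails for every strictly concave $g\in\C$. For such a function $\lambda$ is strictly increasing on $[0,g(1)]$ and tends to $g(1)<\lambda(0)$ as $p\to1$. Some intermediate severity is then better for the population than either extreme.

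The next bound compares the ESS fitness with the competition function itself.

\begin{teo}\label{th:absolute}
For every $g\in\C$ and $p\in[0,1)$,
\[
\lambda(p)\ \ge\ \frac1{2-p}\cdot\frac1{1-p}\int_p^1g(u)\dd u .
\]
For every $p\in[0,1)$, the constant $1/(2-p)$ is the largest for which this holds on all of $\C$.
\end{teo}

The largest average fitness that any strategy can reach is $\int_0^1g$ (see Remark~\ref{rem:average}, and \cite[Remark 3.6]{BZA} for the exponential). So under a hard disturbance ($p=0$) the ESS achieves at least half of the optimum. In this case $H_0/\lambda(0)$ is the renewal function $U$ of a distribution whose tail on $[0,1]$ is $g$, and the bound is Erickson's inequality $U(1)\int_0^1g\le2$ \cite[Lemma 1]{Erickson}. The new cases are those with $p>0$.

\subsection{Competition for territories}\label{sec:terr}

The extremal examples describe a site which has good territories for a fraction $c\in(0,1)$ of the population and almost nothing for the others. Put
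\begin{equation}\label{eq:gn}
g_n(u):=\frac{1+e^{-nc}}{1+e^{n(u-c)}}.
\end{equation}
Then $g_n\in\C$, and $g_n\to\ident_{[0,c)}$ locally uniformly away from $c$.

\begin{pro}\label{pro:terr}
Let $u_0:=0$ and $u_{k+1}:=c+qu_k$. Suppose that an integer $N\ge1$ satisfies $u_N<1<u_{N+1}$ and $pN<1$. Then, for $g=g_n$ and $n\to\infty$,
\[
\lambda(p)\to\frac1{1+qN},\qquad
H_p\to\frac1{1+qN}\Big((1-pN)\delta_0+\sum_{k=1}^N\delta_{u_k}\Big)\quad\text{weakly}.
\]
\end{pro}

In the limit the population arrives in $N+1$ waves, and each wave after the first counts on the territories which the disturbance may have emptied.

If $c>1/(2-p)$ then $N=1$ and the limiting fitness is $1/(2-p)$, which increases with $p$. To see where the factor $1/2$ comes from, take $p=0$. The first wave breeds only if the disturbance precedes it, and the second wave breeds only if the first has been killed. Both must do equally well, so each succeeds half of the time, however small the shortage $1-c$ may be.

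\subsection{Sudden climate changes}\label{sec:sudden}

Suppose now that the survival probability drops from $p$ to $r$ while the strategy $\mu$ stays the same. We first consider the original model. There $r\mapsto\bar\lambda_\mu(r)$ is smooth and convex, and we denote its derivative by $\bar\lambda'_\mu$. Conclusion (B) is the statement that $\bar\lambda_\mu'\ge0$ for every $\mu$ when $a\le2\log2$. Define
\[
a_1(p):=\frac{2-p}{1-p}\log(2-p)-\log(1-p),
\]
and let $a^*=2.5569\ldots$ be the unique solution of $a/2=1+e^{-a/2}$.

\begin{teo}\label{th:sudden}
Let $g(u)=e^{-au}$ with $a>0$.
\begin{enumerate}
\item Fix $p\in[0,1)$. Then $\bar\lambda'_\mu(p)\ge0$ for every strategy $\mu$ if and only if $a\le a_1(p)$.
\item If $a\le a^*$ then $\bar\lambda'_{\mu_p}(p)>0$ for all $p\in(0,1)$. If $a>a^*$ then $\bar\lambda'_{\mu_p}(p)<0$ for all sufficiently small $p>0$.
\item Fix $p\in(0,1)$. If $a\ge8/(1-p^2)$ then, for every $r\in[0,p)$,
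\[
\bar\lambda_{\mu_p}(r)>\lambda(p)\,\max\Big\{1,\frac{e^{(p-r)(a-2)}}{2a}\Big\}.
\]
If instead $a\le\log(1+p)/(1-p)$, then $\bar\lambda'_{\mu_p}(p)>0$.
\end{enumerate}
\end{teo}

Since $a_1$ is continuous and $a_1(0)=2\log2$, part (1) shows that the constant in \cite[Proposition 3.9]{BZA} cannot be increased. The strategies which prove this are not ESSs. Part (2) gives the exact constant for small changes affecting a population which was at equilibrium. Part (3) shows that (B) is reversed at every $p\in(0,1)$ once competition is strong enough, and that the strength required is of order $1/(1-p)$ as $p\to1$.

Other competition functions give the two remaining combinations of signs.

\begin{pro}\label{pro:signs}
\begin{enumerate}
\item If $g\in\C$ is concave and $0\le r<p<1$, then $\bar\lambda_{\mu_p}(r)<\lambda(p)$.
\item Let $g=g_n$ be given by \eqref{eq:gn} with $c=0.245$, and let $p=0.1$. For all large $n$,
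\[
\lambda(0)<\lambda(p)<\bar\lambda_{\mu_p}(0).
\]
These three numbers tend to $0.2$, $0.2173\ldots$ and $0.2259\ldots$ respectively.
\end{enumerate}
\end{pro}

The table shows how the fitness compares with its original value $\lambda(p)$ after a drop from $p$ to $r$. The first row is from \cite{BZA}.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Competition function & Before adaptation & After adaptation\\ \hline
$e^{-au}$ with $a\le2\log2$ & lower & higher\\
$e^{-au}$ with $a\ge8/(1-p^2)$ & higher & higher\\
strictly concave with $\gamma(p)=0$ & lower & lower\\
as in Proposition~\ref{pro:signs}(2), with $p=0.1$, $r=0$ & higher & lower\\ \hline
\end{tabular}
\end{center}

\section{Discussion}\label{sec:discuss}

Three points seem relevant when the model is used to predict the effects of extreme weather.

First, the long-term benefit of a harsher climate depends on the shape of competition. It is present when each additional competitor does less harm than the previous one. It can turn into a loss when competitors matter little until the site is nearly full, as happens with a fixed number of comparable territories.

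Second, this loss is bounded. Whatever the competition function in $\C$ and the density of the disturbance date, a population which adapts keeps more than half of its former fitness. No better guarantee is possible without further information.

Third, the immediate response to a change does not predict the final one, since all four combinations of signs occur. In the last row of the table the harsher climate is itself beneficial, and it is adaptation which brings the fitness below its original level.

We have compared equilibria, and have not modelled the passage from one to another. Two finer questions also remain open. For a fixed pair $r<p$, we only know that $\inf_g\lambda_g(r)/\lambda_g(p)$ lies between $1/(1+p-r)$ and $(2-p)/(2-r)$. For the exponential function and a fixed $p$, we have not shown that $\bar\lambda'_{\mu_p}(p)$ changes sign only once as $a$ grows.

\section{Proofs}\label{sec:proofs}

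We begin by solving the problem in rank coordinates.

\begin{lem}\label{lem:H}
Let $g\in\C$ and $p\in[0,1)$. There exist $\lambda>pg(1)$ and a probability measure $H$ on $[0,1]$ with the following properties, where $\gamma:=\min\{u\in[0,1]\colon pg(u)\le\lambda\}<1$.
\begin{enumerate}
\item $K_pH(u)=\max\{\lambda,pg(u)\}$ for all $u\in[0,1]$.
\item $H(u)=(\lambda-p)^+/q$ for $u\in[0,\gamma]$. On $[\gamma,1]$ the function $H$ is $C^1$, strictly increasing and, with $b(u):=g(pu)-pg(u)$,
\begin{equation}\label{eq:density}
b(u)H'(u)=|g'(u)|\big(p(1-H(u))+H(0)\big)+\int_\gamma^u|g'(u-qv)|H'(v)\dd v.
\end{equation}
\item If a probability measure $G$ satisfies $K_pG\ge\lambda$ on $[0,1]$, then $G=H$.
\end{enumerate}
\end{lem}

\begin{proof}
Note that $b\ge qg(1)>0$. For a bounded measurable function $Z$ on $[0,1]$ put
\[
VZ(u):=b(u)Z(u)-q\int_0^u|g'(u-qv)|Z(v)\dd v.
\]
Integration by parts gives
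\begin{equation}\label{eq:parts}
K_pG=pg+VG
\end{equation}
for every measure $G$ of total mass $1$, even a signed one.

The Volterra equation $VZ=R$, with $R$ bounded, has a unique bounded solution, given by the Neumann series. This solution depends continuously on $R$ in the uniform norm, and is continuous if $R$ is. As the kernel is nonnegative,
\begin{equation}\label{eq:positive}
VZ\ge0\text{ on }[0,u]\quad\Longrightarrow\quad Z\ge VZ/b\ge0\text{ on }[0,u].
\end{equation}

For $\ell\in[pg(1),1]$ let $Z_\ell$ solve $VZ_\ell=(\ell-pg)^+$. The number $Z_\ell(1)$ is continuous in $\ell$ and vanishes at $\ell=pg(1)$. By \eqref{eq:positive}, $Z_1(1)\ge(1-pg(1))/b(1)\ge1$. Choose $\lambda>pg(1)$ with $Z_\lambda(1)=1$ and put $H:=Z_\lambda$.

Then $H(0)=(\lambda-p)^+/q\le1$. If $\gamma>0$, then $\lambda<p$ and $H=0$ on $[0,\gamma]$. Since $g\in C^2$, the equation shows that $H$ is $C^1$ on $[\gamma,1]$. Now \eqref{eq:parts} gives (1). On $[\gamma,1]$ this reads
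\[
g(u)H(0)+\int_\gamma^ug(u-qv)H'(v)\dd v+pg(u)(1-H(u))=\lambda,
\]
and differentiation gives \eqref{eq:density}.

Let $\bar u\ge\gamma$ be the first point where $H=1$. On $[\gamma,\bar u)$ the first term on the right of \eqref{eq:density} is positive (if $p=0$, use $H(0)=\lambda>0$). Since \eqref{eq:density} is a Volterra equation for $H'$ with nonnegative kernel, $H'>0$ on this interval. Hence $G(u):=H(\min\{u,\bar u\})$ is the distribution function of a probability measure on $[0,\bar u]$.

Suppose that $\bar u<1$. Then $K_pG$ is strictly decreasing on $[\bar u,1]$, while $K_pH=\lambda$ there. So $V(H-G)$ vanishes on $[0,\bar u]$ and is positive on $(\bar u,1]$. By \eqref{eq:positive}, $H(1)>G(1)=1$, a contradiction. Thus $\bar u=1$, $H$ is a probability measure and (2) holds.

Finally let $G$ be as in (3). Since $K_pG\ge pg$ always holds, $K_pG\ge K_pH$, that is, $V(G-H)\ge0$. Hence $G\ge H$. As $G(1)=H(1)$,
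\[
0\le V(G-H)(1)=-q\int_0^1|g'(1-qv)|\big(G(v)-H(v)\big)\dd v.
\]
So $G=H$ almost everywhere, and everywhere by right continuity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:maxmin}]
\emph{Existence.} Take $\lambda$, $\gamma$ and $H$ from Lemma~\ref{lem:H}. For $y\ge0$ put $D(y):=\int_0^yf$ and
\[
F_\mu(y):=\min\{u\in[\gamma,1]\colon H(u)\ge D(y)\}.
\]
This function is continuous and nondecreasing, with $F_\mu(0)=\gamma$ and $F_\mu(\overline t_f)=1$, so it defines a strategy $\mu$. Since $D(X)$ is uniform on $[0,1]$, the law of $F_\mu(X)$ is $H$.

If $D(y)\ge H(0)$ then $H(F_\mu(y))=D(y)$. The events $\{X\le y\}\subseteq\{F_\mu(X)\le F_\mu(y)\}$ then have the same probability, so $\phi_{\mu,p}(y)=K_pH(F_\mu(y))=\lambda$. If $D(y)<H(0)$ then $\gamma=0$, the function $F_\mu$ vanishes near $y$, and $\phi_{\mu,p}(y)=p+qD(y)<\lambda$. Hence $\mu$ is an ESS with fitness $\lambda$.

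Formula \eqref{eq:maxmin} and the uniqueness of the maximizer follow from parts (1) and (3) of the lemma. Moreover $\lambda=\int g(1-qv)\,H(\mathrm dv)\in(g(1),g(p)]$.

\emph{Uniqueness.} Let $\nu$ be any ESS and $\ell:=\sup\phi_{\nu,p}\ge\phi_{\nu,p}(\overline t_f)>0$. An atom at $y>0$ would give $\phi_{\nu,p}(y^-)>\phi_{\nu,p}(y)=\ell$, so $F_\nu$ is continuous on $[0,+\infty)$. Furthermore
\begin{equation}\label{eq:last}
\ell=\lim_{y\to+\infty}\phi_{\nu,p}(y)=\int g(1-qF_\nu(x))f(x)\dd x.
\end{equation}
This is clear if $\mathrm{supp}(\nu)$ is unbounded. Otherwise it holds because $\phi_{\nu,p}$ is nondecreasing from $\max\mathrm{supp}(\nu)$ onwards.

Take two ESSs $\nu_1,\nu_2$, with distribution functions $F_1,F_2$ and fitnesses $\ell_1,\ell_2$. Suppose that $F_1>F_2$ somewhere, and let $y$ be the first point where $F_1-F_2$ is maximal. Then $y\in\mathrm{supp}(\nu_1)$, $F_1(y)>F_2(y)$ and
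\[
F_1(y)-qF_1(x)>F_2(y)-qF_2(x)\qquad\text{for all }x\in[0,y).
\]
As $\phi_{\nu_1,p}(y)>0$, it follows that $\ell_1=\phi_{\nu_1,p}(y)<\phi_{\nu_2,p}(y)\le\ell_2$. By symmetry we cannot also have $F_2>F_1$ somewhere. So $F_1\ge F_2$, and \eqref{eq:last} gives $\ell_1\ge\ell_2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:terr}]
By compactness it suffices to identify the limit $(\ell,H)$ of any subsequence along which $\lambda(p)$ converges and $H_p$ converges weakly. Put $\tau(u):=(u-c)/q$, which maps $[u_k,u_{k+1})$ onto $[u_{k-1},u_k)$ for $k\ge1$.

Fix $u\ne c$. The functions $K_p(u,\cdot)$ built from $g_n$ are bounded by $1$. Away from $u$ and $\tau(u)$ they converge locally uniformly to a locally constant function. If neither point is an atom of $H$, we may pass to the limit in Lemma~\ref{lem:H}(1) and obtain
\[
p+qH(u)=\max\{\ell,p\}\quad\text{if }u<c,\qquad H(u)-H(\tau(u))=\ell\quad\text{if }u>c.
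\]
By right continuity these identities hold on all of $[0,c)$ and $[c,1)$ respectively. By induction,
\[
H(u)=(\ell-p)^+/q+k\ell\qquad\text{for }u\in[u_k,u_{k+1})\cap[0,1).
\]
In particular $\tau(1)\in(u_{N-1},u_N)$ is not an atom of $H$. Since $K_p(1,v)=g_n(1-qv)$ for all $v\in[0,1]$, we may also pass to the limit at $u=1$. This gives $1-H(\tau(1))=\ell$, that is,
\[
(\ell-p)^+/q+N\ell=1.
\]
The left side is strictly increasing in $\ell$. The value $\ell=1/(1+qN)$ exceeds $p$ because $pN<1$, and it solves the equation. For this value $(\ell-p)/q=(1-pN)\ell$, which identifies $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\theta:=(1-p)/(1-r)\in(0,1)$.

(1) For all $u,v\in[0,1]$,
\[
K_p(u,v)\le K_r(u,\theta v)+(p-r)K_r(u,0).
\]
Indeed, if $v\le u$ then $K_p(u,v)=K_r(u,\theta v)$. If $v>u$, the left side is $pg(u)$, while $K_r(u,\theta v)\ge rg(u)$ and $K_r(u,0)=g(u)$. Let $\widetilde H$ be the image of $H_p$ under $v\mapsto\theta v$, and put
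\[
G:=\frac{\widetilde H+(p-r)\delta_0}{1+p-r}.
\]
Then $(1+p-r)K_rG\ge K_pH_p\ge\lambda(p)$, and \eqref{eq:maxmin} gives the claim.

(2) Choose $c\in(1/(2-p),1)$. Proposition~\ref{pro:terr} applies with $N=1$ both to $p$ and to $r$. Thus $\lambda_{g_n}(r)/\lambda_{g_n}(p)\to(2-p)/(2-r)$. Let $p\to1$ and combine with (1).

(3) We compare $K_p(u,v)$ with
\[
J(u,v):=\theta K_r(u,v)+(1-\theta)K_r(u,0).
\]
If $v>u$ they are equal, because $\theta r+1-\theta=p$. If $v\le u$, use
\[
u-(1-p)v=\theta\big(u-(1-r)v\big)+(1-\theta)u.
\]
We find that $K_p\le J$ if $g$ is convex, and $K_p\ge J$ if $g$ is concave. Under strict convexity or concavity the inequality is strict for $0<v\le u$.

Let $g$ be convex and $G:=\theta H_p+(1-\theta)\delta_0$. Then $K_rG\ge K_pH_p\ge\lambda(p)$, so $\lambda(r)\ge\lambda(p)$. If equality holds then $G=H_r$, whence $K_rG(1)=\lambda(r)=K_pH_p(1)$. This is impossible for strictly convex $g$, since $H_p\ne\delta_0$.

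(4) By hypothesis $\lambda(p)\ge p$. Suppose that $\lambda(r)\ge\lambda(p)$. Then
\[
H_r(0)=\frac{\lambda(r)-r}{1-r}\ge\frac{p-r}{1-r}=1-\theta,
\]
so $H_r=\theta G+(1-\theta)\delta_0$ for some probability measure $G\ne\delta_0$. From $K_p\ge J$ we get $K_pG\ge K_rH_r\ge\lambda(p)$, and the first inequality is strict at $u=1$. Lemma~\ref{lem:H}(3) gives $G=H_p$, which contradicts $K_pH_p(1)=\lambda(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:absolute}]
Let $\beta:=\max\{p,\gamma\}$. Let $W$ be the Lebesgue measure on $[\beta,1]$ plus an atom of mass $q^2+\beta-p$ at $1$. Its total mass is $q+q^2=(1-p)(2-p)$, and $K_pH_p=\lambda(p)$ on its support. The measure $H_p$ is supported in $[\gamma,1]$. By Fubini's theorem it is therefore enough to prove that
\begin{equation}\label{eq:dual}
\int K_p(u,v)\,W(\mathrm du)\ge\int_p^1g(u)\dd u\qquad\text{for all }v\in[\gamma,1].
\end{equation}
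With $W$ and $v$ fixed, both sides are linear in $g$, and $g=\int_0^1\ident_{\{g\ge t\}}\dd t$. So we only need to check \eqref{eq:dual} with $g$ replaced by $\ident_{[0,c]}$, where $p<c\le1$. The right side is then $c-p$.

If $c<1-qv$, the interval $[p+qv,c+qv]$ is contained in $[\max\{\beta,v\},1]$. On it $K_p(u,v)=1$, and its length is $c-p$.

If $c\ge1-qv$, then $K_p(1,v)=1$ and $K_p(u,v)\ge p\ident_{[0,c]}(u)$. Since $(c-\beta)^+\le q$, the left side is at least
\[
p(c-\beta)^++q^2+\beta-p\ \ge\ (c-\beta)^++\beta-p\ \ge\ c-p.
\]

For optimality, take $g_n$ with $c\in(1/(2-p),1)$. Then $\lambda_{g_n}(p)\to1/(2-p)$ and $\int_p^1g_n\to c-p$. Now let $c\to1$.
\end{proof}

We next collect the formulas for the average fitness.

\begin{rem}\label{rem:average}\upshape
Write $v=F_\mu(x)$. By Fubini's theorem,
\begin{equation}\label{eq:average}
\bar\lambda_\mu(r)=\int\Big[r\int_{[0,x]}g(F_\mu(y))\,\mu(\mathrm dy)+\int_{(x,+\infty)}g\big(F_\mu(y)-(1-r)v\big)\,\mu(\mathrm dy)\Big]f(x)\dd x.
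\end{equation}
Substitute $y=F_\mu^{-1}(u)$, the quantile function, and recall that $F_\mu(F_\mu^{-1}(u))\ge u$. The first inner integral then lies between $vg(v)$ and $\int_0^vg$. The second is at most $\int_{rv}^{1-v+rv}g$, with equality if $\mu$ has no atoms after $x$.

Since $r\int_0^vg\le\int_0^{rv}g$, we get $\bar\lambda_\mu(r)\le\int_0^1g$. Equality holds for nonatomic strategies supported in $[\overline t_f,+\infty)$.

The only possible atom of the ESS is at $0$, so
\begin{equation}\label{eq:averageESS}
\bar\lambda_{\mu_p}(r)=\int\Big[rA(v)+\int_{rv}^{1-v+rv}g(u)\dd u\Big]H_p(\mathrm dv),
\end{equation}
where $A(v):=\gamma g(\gamma)+\int_\gamma^vg\ge vg(v)$ for $v\ge\gamma$.
\end{rem}

\begin{proof}[Proof of Proposition~\ref{pro:signs}]
(1) The derivative in $r$ of the integrand in \eqref{eq:averageESS} is $A(v)-v\big(g(rv)-g(1-v+rv)\big)$. By concavity, $g(rv)-g(1-v+rv)\le g(v)-g(1)$. So the derivative is at least $vg(1)$, whose integral with respect to $H_p$ is positive.

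(2) For survival probability $0$ we have $u_k=kc$, so $N=4$ and $\lambda(0)\to1/5$. For $p=0.1$ we have $u_3=2.71c$, $u_4=3.439c<1$ and $u_5=4.0951c>1$. So again $N=4$, and $\lambda(p)\to1/4.6$.

The functions $v\mapsto\int_0^{1-v}g_n$ converge uniformly to $\min\{c,1-v\}$, and $1-u_4<c<1-u_3$. By \eqref{eq:averageESS} and Proposition~\ref{pro:terr},
\[
\bar\lambda_{\mu_p}(0)\to\frac{0.6c+3c+1-u_4}{4.6}=\frac{1.039445}{4.6}.\qedhere
\]
\end{proof}

From now on $g(u)=e^{-au}$. For $p\in(0,1)$ we use the variable $s=av$ and put
\[
\sigma:=a\gamma,\qquad \rho(s):=\frac1{e^{-ps}-pe^{-s}},\qquad
k(s):=(1+\sigma)e^{-\sigma}-e^{-s}-se^{-ps}(1-e^{s-a}).
\]
Since $|g'|=ag$, the right side of \eqref{eq:density} equals $aK_pH_p(u)=a\lambda(p)$. Hence, in the variable $s$, the measure $H_p$ has density $\lambda(p)\rho(s)$ on $(\sigma,a]$. Its possible atom at $0$ contributes a constant to \eqref{eq:averageESS}. Differentiating that formula gives
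\begin{equation}\label{eq:I}
\bar\lambda'_{\mu_p}(p)=\frac{\lambda(p)}a\,I,\qquad I:=\int_\sigma^ak(s)\rho(s)\dd s.
\end{equation}
The function $\rho$ is strictly increasing, because $(1/\rho)'=p(e^{-s}-e^{-ps})<0$ for $s>0$. It is convex and at least $e^{ps}$, because $\log\rho(s)=ps+\sum_{n\ge1}p^ne^{-nqs}/n$.

The next lemma is part of \cite[Theorem 3.5]{BZA}. We include a short proof for completeness.

\begin{lem}\label{lem:gamma}
If $g(u)=e^{-au}$ and $p\in(0,1)$, then $\gamma<p$.
\end{lem}

\begin{proof}
Suppose that $\sigma\ge pa$, and put $L:=a-\sigma\in(0,qa]$. Then $H_p(0)=0$ and $\lambda(p)=pe^{-\sigma}$, so $p\int_\sigma^a\rho=e^\sigma$. Integrating $(e^{qs}-p)\rho(s)=e^s$ gives $\int_\sigma^ae^{qs}\rho(s)\dd s=e^a$.

Let $M(y):=e^{-py}-e^{-y}$ and $w(y):=1/(1-pe^{-q(a-y)})$. With $y=a-s$ we obtain
\[
\int_0^LM'(y)w(y)\dd y=e^{-pa}\int_\sigma^a\big(e^{-q(a-s)}-p\big)\rho(s)\dd s=1-e^{\sigma-pa}\le0.
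\]
On $[0,L]$ the function $w$ is increasing and at most $1/q$. Since $e^{-qa}\le e^{-L}$,
\[
M(y)w'(y)=pq\,e^{-qa}e^{-py}(e^{qy}-1)w(y)^2\le pe^{-py}M(L)w(L).
\]
Integration by parts now gives $\int_0^LM'w\ge e^{-pL}M(L)w(L)>0$, a contradiction.
\end{proof}

The constant $a^*$ comes from the function $h_L(x):=1-e^{-x}-x(1-e^{x-L})$. Direct integration gives
\begin{equation}\label{eq:moments}
\begin{split}
\int_0^Lh_L(x)\dd x&=2\Big(e^{-L}-\big(\tfrac L2-1\big)^2\Big),\\
\int_0^Lxh_L(x)\dd x&=1-2L+\tfrac32L^2-\tfrac13L^3+(L-1)e^{-L}.
\end{split}
\end{equation}
The first integral vanishes at $L=a^*$ and is negative for $L>a^*$. We have $2<a^*<2.56$, since $e^{-1.28}<0.28$. The cubic polynomial in the second line decreases on $[2,+\infty)$ and exceeds $0.1$ at $2.56$. So the second integral is positive at $L=a^*$.

\begin{lem}\label{lem:convex}
If $0<L\le a^*$ and $\psi$ is positive, strictly increasing and convex on $[0,L]$, then $\int_0^Lh_L\psi>0$.
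\end{lem}

\begin{proof}
For $t\in[0,1]$ we have $h_L(Lt)=Lt\,\eta_L(t)$, where
\[
\eta_L(t):=\int_0^1e^{-Ltz}\dd z-1+e^{-L(1-t)}.
\]
This function is nonincreasing in $L$, so after rescaling $\psi$ we may assume that $L=a^*$.

It is also strictly convex in $t$ and positive at $t=0$ and $t=1$. Since $\int_0^Lh_L=0$, there are points $0<x_1<x_2<L$ such that $h_L\le0$ on $[x_1,x_2]$ and $h_L\ge0$ elsewhere. Let $\alpha+mx$ be the affine function which agrees with $\psi$ at $x_1$ and $x_2$. Then $m>0$, and $h_L(x)(\psi(x)-\alpha-mx)\ge0$ by convexity. Hence $\int_0^Lh_L\psi\ge m\int_0^Lxh_L(x)\dd x>0$.
\end{proof}

The last lemma controls the effect of a massive arrival.

\begin{lem}\label{lem:atom}
Let $0<a\le2.56$, $\gamma\in[0,1)$ and $\omega(y):=y(1-y/a)(1+\frac23\gamma y)$. For every $Y\in(0,(1-\gamma)a]$,
\[
\int_0^Y(1-e^{-y})\omega(y)\dd y\le1-e^{-Y}.
\]
\end{lem}

\begin{proof}
Put $\Omega:=\int_0^Y\omega$ and $Q(\gamma):=0.143\gamma-\gamma^2/2+\gamma^3/3$. Then
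\[
\Omega\le\int_0^{(1-\gamma)a}y\Big(1-\frac ya\Big)\dd y+\frac{2\gamma}3\int_0^ay^2\Big(1-\frac ya\Big)\dd y
=a^2\Big(\frac16-\frac{\gamma^2}2+\frac{\gamma^3}3+\frac{a\gamma}{18}\Big),
\]
so $\Omega\le2.56^2\,(1/6+Q(\gamma))$.

Suppose that $\gamma\ge0.55$. On $[0.55,1]$ the function $Q$ is convex, and it is smaller than $-0.017$ at both endpoints. Thus $\Omega<1$, and the claim follows from $1-e^{-y}\le1-e^{-Y}$.

Suppose that $\gamma<0.55$. The maximum of $Q$ on $[0,0.55]$ is attained at $1/2-\sqrt{0.107}$ and is smaller than $0.012$. Thus $\Omega<1.171$. Moreover $\frac23\gamma<1/a$, so $\omega(y)/y$ is nonincreasing. Chebyshev's integral inequality for the probability measure $2y\dd y/Y^2$ on $[0,Y]$ gives
\[
\frac1{1-e^{-Y}}\int_0^Y(1-e^{-y})\omega(y)\dd y\le\Omega\int_0^12t\,\frac{1-e^{-Yt}}{1-e^{-Y}}\dd t.
\]
The last integrand is nondecreasing in $Y$, because $z/(e^z-1)$ is decreasing. The integral equals
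\[
\frac{1-2Y^{-2}\big(1-(1+Y)e^{-Y}\big)}{1-e^{-Y}},
\]
which is smaller than $0.845$ at $Y=2.56$. Finally $1.171\cdot0.845<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sudden}]
(1) Differentiate \eqref{eq:average} and use the bounds of Remark~\ref{rem:average}. With $v=F_\mu(x)$,
\[
\begin{split}
\bar\lambda'_\mu(p)&=\int\Big[\int_{[0,x]}e^{-aF_\mu}\dd\mu-ave^{aqv}\int_{(x,+\infty)}e^{-aF_\mu}\dd\mu\Big]f(x)\dd x\\
&\ge\int ve^{-apv}\big(e^{-aqv}+e^{av-a}-1\big)f(x)\dd x.
\end{split}
\]
The function $s\mapsto e^{-qs}+e^{s-a}$ attains its minimum over $\mathbb R$ at $s_*=(a+\log q)/(1+q)$, where it equals $(1+q)e^{-qs_*}$. This value is at least $1$ if and only if $a\le a_1(p)$, which proves sufficiency.

If $a>a_1(p)$ then $s_*\in(0,a)$. Let $\mu$ put mass $s_*/a$ at $0$ and spread the rest uniformly on $[\overline t_f,\overline t_f+1]$. The inequality above is then an equality, with $v=s_*/a$. Hence $\bar\lambda'_\mu(p)<0$.

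(2) Let $a\le a^*$. Put $L:=a-\sigma$ and, for $s\in[\sigma,a]$, put $x:=s-\sigma$ and $y:=a-s=L-x$. Then
\[
e^\sigma k(s)=\sigma+1-e^{-x}-se^{\sigma-ps}(1-e^{-y}).
\]
By Lemma~\ref{lem:gamma}, $\sigma-ps\le\gamma y$. Also $\gamma y\le a\gamma(1-\gamma)\le0.64$, and $e^z-1\le z(1+\frac23z)$ for $z\in[0,3/4]$. Since $s\gamma=\sigma(1-y/a)$,
\[
se^{\sigma-ps}\le s+s(e^{\gamma y}-1)\le x+\sigma+\sigma\omega(y),
\]
with $\omega$ as in Lemma~\ref{lem:atom}. Therefore
\[
e^\sigma k(s)\ge h_L(x)+\sigma j(y),\qquad j(y):=e^{-y}-(1-e^{-y})\omega(y),
\]
and
\[
e^\sigma I\ge\int_0^Lh_L(x)\rho(\sigma+x)\dd x+\sigma\int_0^Lj(y)\rho(a-y)\dd y.
\]
The first integral is positive by Lemma~\ref{lem:convex}. By Lemma~\ref{lem:atom}, $\int_0^Yj\ge0$ for all $Y\in[0,L]$. As $y\mapsto\rho(a-y)$ is positive and decreasing, integration by parts shows that the second integral is nonnegative. So $I>0$, and \eqref{eq:I} gives the first claim.

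Now let $a>a^*$. For $p\le e^{-a}$ we have $\sigma=0$, and $k\rho\to h_a$ uniformly on $[0,a]$ as $p\to0$. By \eqref{eq:moments}, $I<0$ for all small $p$.

(3) Let $a\ge8/(1-p^2)$. We first check that
\[
B:=(1+\sigma)e^{-\sigma}\int_\sigma^a\rho(s)\dd s\le3a.
\]
We have $\int_\sigma^a\rho\le1/\lambda(p)\le e^\sigma/p$ and $\sigma<pa$. So $B\le1/p+a$, which is enough if $pa\ge1/2$. If $pa<1/2$ then $p<1/16$ and $\rho\le e^{1/2}/(1-p)<2$ on $[0,a]$, so $B\le2a$.

On the other hand, since $\rho(s)\ge e^{ps}$,
\[
\int_\sigma^ase^{-ps}(1-e^{s-a})\rho(s)\dd s\ge\frac{a^2-\sigma^2}2-a\ge\frac{a^2(1-p^2)}2-a\ge3a.
\]
The remaining term $-e^{-s}$ of $k$ is negative, so $I<0$. By convexity, $\bar\lambda_{\mu_p}(r)>\bar\lambda_{\mu_p}(p)=\lambda(p)$ for all $r<p$.

Moreover $a-\sigma>qa\ge4$. Keeping only the second term of \eqref{eq:averageESS} and the range $s\in[a-2,a-1]$, we get
\[
\bar\lambda_{\mu_p}(r)\ge\frac{\lambda(p)}a\int_{a-2}^{a-1}e^{(p-r)s}(1-e^{s-a})\dd s>\frac{\lambda(p)}{2a}\,e^{(p-r)(a-2)}.
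\]

Finally let $a\le\log(1+p)/q$. From $pe^{-\sigma}\le\lambda(p)\le e^{-pa}$ we get $e^{\sigma-a}\ge pe^{-qa}$. Using $A(v)\ge vg(v)$, for $s\in(\sigma,a)$ we have
\[
k(s)\ge se^{-ps}\big(e^{-qs}+e^{s-a}-1\big)>se^{-ps}\big((1+p)e^{-qa}-1\big)\ge0.
\]
Hence $I>0$.
\end{proof}

\end{document}
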